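\documentclass[twoside,11pt]{article}

\usepackage[preprint]{jmlr2e}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{float}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ip}[2]{\langle #1,#2\rangle_*}
\newcommand{\Os}{O^{\star}}

\ShortHeadings{Precision Needed by L-BFGS on Convex Quadratics}{}
\firstpageno{1}

\begin{document}

\title{On the Worst-Case Precision Needed by L-BFGS to Retain the Conjugate Gradient Rate on Convex Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\editor{N/A}
\maketitle

\begin{abstract}
With exact arithmetic and exact line searches, limited-memory BFGS (L-BFGS) reproduces the conjugate gradient method on a strictly convex quadratic with condition number $\kappa$. It therefore halves the optimality gap in $O(\sqrt\kappa)$ iterations. We determine how accurately its steps must be computed for this guarantee to survive worst-case errors. For each fixed memory depth $m\ge2$, as $\kappa\to\infty$, the admissible error is $\kappa^{-\Theta(m)}$. In one direction, arbitrary step errors of size $\kappa^{-Cm}$ relative to the initial error preserve the guarantee in every dimension, where $C$ is an absolute constant. In the other direction, suitably chosen relative errors of size $u$ in the step lengths alone can force $c_m\kappa u^{2/m}$ iterations on a quadratic in $m+2$ variables, where $c_m>0$ depends only on $m$. In the standard model of floating-point arithmetic, $O(m\log\kappa+\log n)$ bits thus suffice in dimension $n$, and $\frac m4\log_2\kappa-O_m(1)$ bits are necessary. The results hold for standard L-BFGS with Oren-Spedicato scaling, and for Two-Sided L-BFGS whenever its envelope contains the spectrum of the Hessian (with a margin in floating point). On these problems the inverse Hessian approximations have condition number at most $\kappa^2$ for every $m$, so their conditioning does not account for the precision that the method needs.
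\end{abstract}

\section{Introduction}

Limited-memory quasi-Newton methods are a default choice for large smooth minimization problems, and their numerical stability is commonly discussed through the conditioning of the inverse Hessian approximation. This is the motivation for the Two-Sided L-BFGS method of \cite{Li26a}, which filters curvature pairs in order to keep that condition number bounded. Behind such safeguards lies a more basic question: \textit{how much error can L-BFGS tolerate before it loses its speed?} We answer it for strictly convex quadratics, where the speed of the error-free method is known.

\subsection{L-BFGS and the Two-Sided Envelope}

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Recall that L-BFGS [\cite{Noc80}; \cite{LN89}] searches along $p_k=-H_kg_k$. The matrix $H_k$ is obtained from $\gamma_kI$ by applying
\begin{equation}\label{eq:bfgs}
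H^+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}
\end{equation}
once for each of the at most $m$ stored pairs, oldest first. Here $\gamma_k=s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$ is the \textit{Oren-Spedicato (OS) factor} [\cite{OS76}]. Two-Sided L-BFGS stores a pair only if
\begin{equation}\label{eq:env}
\frac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\quad\text{and}\quad\frac{\|y_k\|^2}{y_k^Ts_k}\le M .
\end{equation}
The first test goes back to \cite{LF01}. \cite{Li26a} studies the resulting condition numbers $\kappa(H_k)$, and \cite{Li26b} studies dimension-independent bounds and convergence rates. Both analyses are in exact arithmetic, and we do not use their bounds.

\subsection{Relation to Conjugate Gradients}

On a strictly convex quadratic, L-BFGS with exact line searches generates the iterates of the conjugate gradient (CG) method of \cite{HS52}, for every $m\ge1$ [\cite{Noc80}; \cite{KON98}]. Its iteration count therefore scales as $\sqrt\kappa$, whereas that of steepest descent scales as $\kappa$.

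For CG, this rate is known to be robust. It survives rounding with a logarithmic number of bits, by the theory of \cite{Pai80} and \cite{Gre89}; see also \cite{MMS18}, and \cite{Sin26} for recent precision bounds. That theory concerns short recurrences. A perturbed L-BFGS step instead combines all $m$ stored pairs, and it feeds their errors back into later steps. We know of no corresponding theorem for L-BFGS. The available evidence is experimental, and it indicates that memory often reduces the effect of rounding [\cite{EF18}; \cite{BCDMO26}].

Some negative results are known for large perturbations. CG can lose finite termination after a nonstandard first step [\cite{CW72}; \cite{Pow76}]. It can also be as slow as steepest descent when an adversary changes the preconditioner at every iteration [\cite{KL07}]. In our setting the start is standard, the matrices are those built by L-BFGS, and the errors may be as small as a high power of $1/\kappa$.

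\subsection{Contributions}

We show that, on quadratics, \textbf{the worst-case number of digits needed by L-BFGS grows linearly with its memory depth}. All results assume that the envelope contains the spectrum of the Hessian, so they apply equally to standard L-BFGS.

\begin{itemize}
\item \textbf{Sufficient Precision:} In $\S$3, we show that L-BFGS reduces the optimality gap by a factor $\tau$ within $N=\lceil4\sqrt\kappa\rceil\lceil\log_2(1/\tau)\rceil$ iterations, provided each step has error at most $\tau^CN^{-Cm}$ relative to the initial error. The errors are otherwise arbitrary, and $C$ is an absolute constant.

\item \textbf{Necessary Precision:} In $\S$4, we show for every $m\ge2$ that worst-case relative step-length errors of size $u$ can prevent the gap from being halved for $c_m\kappa u^{2/m}$ iterations. The example has $m+2$ variables, so the error-free method solves it in at most $m+2$ iterations.

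\item \textbf{The Threshold:} In $\S$5, we conclude that for fixed $m\ge2$ and $\kappa\to\infty$, the error level needed for halving in $O(\sqrt\kappa)$ iterations is $\kappa^{-\Theta(m)}$. This applies both to the strong Wolfe curvature constant and, up to a factor polynomial in the dimension, to the unit roundoff in the standard model of arithmetic. In particular, no fixed power of $1/\kappa$ is accurate enough for all memory depths.
\end{itemize}

\section{Two-Sided L-BFGS with Inexact Steps}

Throughout, $f(x)=\frac12x^TAx-b^Tx$ on $\mathbb R^n$, with $0\prec\mu I\preceq A\preceq LI$, $\kappa=L/\mu$ and minimizer $x^*$. We assume $\epsilon\le\mu$ and $M\ge L$. Since $y_k=As_k$, every nonzero step passes \eqref{eq:env}, and its OS factor lies in $[1/L,1/\mu]$. We write $\|v\|_A^2=v^TAv$ and
\[
\ip vw=v^TA^{-1}w,\qquad E_k=\|g_k\|_*^2=2\big(f(x_k)-f(x^*)\big),\qquad D_k=\|y_k\|_*^2=y_k^Ts_k .
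\]
Orthogonality for $\ip\cdot\cdot$ is called \textit{$*$-orthogonality}.

\begin{algorithm}[H]
\caption{Two-Sided L-BFGS with Step Errors $e_k$}
\begin{algorithmic}
\Require $x_0$, memory depth $m$, envelope $[\epsilon,M]$, $\gamma_0>0$, empty memory
\For{$k=0,1,2,\dots$, as long as $g_k\neq0$}
\State $p_k\gets-H_kg_k$ and $\alpha_k\gets-g_k^Tp_k/p_k^TAp_k$ \Comment{Exact direction and step length}
\State $x_{k+1}\gets x_k+\alpha_kp_k+e_k$ \Comment{Step actually taken}
\If{$s_k\ne0$ and $(s_k,y_k)$ satisfies \eqref{eq:env}}
\State Store $(s_k,y_k)$, keep the newest $m$ pairs, and set $\gamma_{k+1}\gets D_k/\|y_k\|^2$
\Else
\State $\gamma_{k+1}\gets\gamma_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
The iterates do not depend on $\gamma_0$, so we may take $\gamma_0=1/L$.

\begin{definition}[Accuracy of a Run]
A run of Algorithm 1 is \textbf{$u$-accurate} if $\|e_k\|_A\le u\|x_0-x^*\|_A$ for all $k$. It has \textbf{step-length errors at most $u$} if $e_k=\eta_k\alpha_kp_k$ with $|\eta_k|\le u$ for all $k$.
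\end{definition}

\noindent
In a run of the second kind, $g_{k+1}^Tp_k=-\eta_kg_k^Tp_k$ and
\begin{equation}\label{eq:dec}
E_{k+1}=E_k-(1-\eta_k^2)\|\alpha_kp_k\|_A^2 .
\end{equation}
For $u<1$ such a run is therefore $u$-accurate. These are exactly the runs allowed by the strong Wolfe conditions with curvature constant $c_2=u$ and Armijo constant $c_1\le(1-u)/2$.

If $y=As$, then $\Pi=I-ys^T/y^Ts$ is the $*$-orthogonal projection that annihilates $y$, and \eqref{eq:bfgs} reads
\begin{equation}\label{eq:bil}
w^TH^+v=(\Pi w)^TH(\Pi v)+\ip wy\ip vy/\|y\|_*^2 .
\end{equation}
This gives the following standard bounds.

\begin{lemma}[Spectral Bounds on Quadratics]\label{lem:spec}
In any run, $H=H_k$ satisfies $\gamma_k\mu A^{-1}\preceq H\preceq\gamma_kLA^{-1}$, and so does each intermediate matrix in its construction. Consequently,
\[
\kappa(H_k)\le\kappa^2,\qquad\kappa^{-1}\le\alpha_k\le\kappa,\qquad E_k/\kappa\le\|\alpha_kp_k\|_A^2\le E_k .
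\]
\end{lemma}

\begin{proof}
The matrix inequalities hold for $\gamma_kI$. They are preserved by \eqref{eq:bil}, because $\gamma_k\mu\le1\le\gamma_kL$. Hence $\kappa(H_k)\le\kappa^2$, and $K=AH_k$ is $*$-self-adjoint with spectrum in $[\gamma_k\mu,\gamma_kL]\subseteq[\kappa^{-1},\kappa]$. The other claims follow from $\alpha_k=\ip{g_k}{Kg_k}/\|Kg_k\|_*^2$ and $\|\alpha_kp_k\|_A^2=\alpha_k\ip{g_k}{Kg_k}$.
\end{proof}

\noindent
\textbf{Remark} By \eqref{eq:dec} and Lemma \ref{lem:spec}, a run with step-length errors at most $1/2$ halves the gap within $\lceil\kappa\rceil$ iterations. The question is when $\kappa$ can be replaced by $\sqrt\kappa$.

\section{Upper Bound on the Required Precision}

Comparing a perturbed run with the exact run would lose a factor at every iteration. We instead track inner products between vectors that are at most $2m$ iterations apart. The main point is that departures from the CG recurrence feed back into themselves only at second order.

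\begin{theorem}[Conjugate Gradient Rate for Inexact L-BFGS]\label{thm:upper}
There is an absolute constant $C$ with the following property. In the setting of $\S2$, let $m\ge1$, $\tau\in(0,\frac12]$ and $N=\lceil4\sqrt\kappa\rceil\lceil\log_2(1/\tau)\rceil$. If
\[
u\le\tau^CN^{-Cm},
\]
then every $u$-accurate run satisfies $E_k\le\tau E_0$ for some $k\le N$.
\end{theorem}

\begin{proof}
Rescale so that $L=1$ and $E_0=1$, and suppose that $E_k>\tau$ for all $k\le N$. Below, steps have indices less than $N$ and gradients have indices at most $N$.

We call a scalar \textit{moderate} if its absolute value is at most $N^{C'}$. We write $\Os(v)$ for a quantity of norm at most $N^{C'm}\tau^{-C'}v$. In both cases $C'$ is an absolute constant, which is enlarged a fixed number of times. Since $\kappa\le N^2$ and $m\le N^m$, the symbol $\Os$ absorbs powers of $\kappa$ and sums over the memory. By choosing $C$ last, we can make each $\Os(u)$ term smaller than $\tau/(4\kappa)$.

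By Lemma \ref{lem:spec}, $E_k\le1$ implies $E_{k+1}\le(\sqrt{E_k-\tau/\kappa}+u)^2\le E_k$. The same lemma then gives
\begin{equation}\label{eq:basic}
E_{k+1}\le E_k\le1,\qquad\frac{E_k}{4\kappa}\le D_k\le4E_k,\qquad\frac{E_k}\kappa\le\|g_k\|^2\le E_k .
\end{equation}
Let $I_k=\{\max(0,k-m),\dots,k-1\}$ be the set of stored indices.

\medskip\noindent
\textit{Step 1: orthogonality within the memory.} We claim that
\begin{equation}\label{eq:window}
s_j^Tg_k=\Os(u)\qquad\text{for }1\le k-j\le m+1 .
\end{equation}
The choice of $\alpha_j$ gives $s_j^Tg_{j+1}=\alpha_jp_j^TAe_j+e_j^Tg_{j+1}$, so $|s_j^Tg_{j+1}|\le2u$.

At iteration $k$, the two-loop recursion for $H_kg_k$ starts from $q_{k-1}=g_k$ and computes, for $i\in I_k$,
\begin{equation}\label{eq:twoloop}
q_{i-1}=q_i-\zeta_iy_i,\quad\zeta_i=\frac{s_i^Tq_i}{D_i},\qquad\qquad
q_i'=q_{i-1}'+\zeta_i's_i,\quad\zeta_i'=\zeta_i-\frac{y_i^Tq_{i-1}'}{D_i}.
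\end{equation}
The loops are joined by $q'=\gamma_kq$ at the lowest index, and $q_{k-1}'=H_kg_k$. The first loop consists of $*$-orthogonal projections, so $\|q_i\|_*\le\sqrt{E_k}$. Each $q_i'$ is an intermediate matrix applied to $q_i$, so $\|q_i'\|_A\le\kappa\sqrt{E_k}$. Since $E_k/D_i\le4\kappa$, all $\zeta_i$ and $\zeta_i'$ are moderate.

For $j\in I_k$, the identity $y_j^Tq_j'=s_j^Tq_j$ gives
\[
y_j^TH_kg_k=s_j^Tg_k+\sum_{j<i<k}(\zeta_i'-\zeta_i)\,s_j^Ty_i .
\]
Moreover, $s_j^Ty_k=y_j^Ts_k=-\alpha_ky_j^TH_kg_k+y_j^Te_k$. Thus $B_k=\sum_{i=j+1}^k|s_j^Tg_i|$ satisfies $B_{k+1}\le N^{C'}B_k+2u$ for $j<k\le j+m$. This proves \eqref{eq:window}. It follows that $s_j^Ty_i=\Os(u)$ whenever $1\le|i-j|\le m$.

\medskip\noindent
\textit{Step 2: the form of a step.} By Step 1, $\zeta_jD_j=s_j^Tg_k-\sum_{j<i<k}\zeta_is_j^Ty_i=\Os(u)$. Hence
\[
s_k=-\alpha_k\gamma_kg_k-\alpha_k\sum_{i\in I_k}\zeta_i's_i+\Os(u).
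\]
Put $a_k=D_k/\|g_k\|^2\in[1/(4\kappa),4\kappa]$. Taking the inner product with $g_k$ gives $\alpha_k\gamma_k=a_k+\Os(u)$. Taking it with $y_i$ gives $\alpha_k\zeta_i'D_i=-a_ky_i^Tg_k+\Os(u)$. In terms of $\pi_k=-s_k/D_k$ and $\pi_{-1}=0$, we obtain
\begin{equation}\label{eq:long}
\|g_k\|^2\pi_k=g_k+\sum_{i\in I_k}(y_i^Tg_k)\pi_i+\Os(u).
\end{equation}
Define $\omega_k=\max\{|g_j^Tg_l|:l\le k,\ j\in I_l\}$, with $\omega_0=0$. Then \eqref{eq:long} implies
\begin{equation}\label{eq:short}
g_k=\|g_k\|^2(\pi_k-\pi_{k-1})+\Os(u+\omega_k).
\end{equation}

\medskip\noindent
\textit{Step 3: orthogonality up to distance $2m$.} Put $\chi_{j,l}=\pi_j^Tg_l$. We claim that
\begin{equation}\label{eq:double}
\chi_{j,k}=\Os(u+\omega_{k-1})\qquad\text{for }1\le k-j\le2m .
\end{equation}
Let $j\ge0$ and $j+2\le l\le k-1$. The symmetry of $A$ gives $y_j^T\pi_l=(D_j/D_l)(\chi_{j,l+1}-\chi_{j,l})$. We evaluate $y_j^Tg_l$ in two ways, applying \eqref{eq:short} first to $g_l$ and then to $g_{j+1}$ and $g_j$. Up to $\Os(u+\omega_{k-1})$, this yields
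\begin{multline*}
\|g_l\|^2D_j\Big(\frac{\chi_{j,l+1}-\chi_{j,l}}{D_l}-\frac{\chi_{j,l}-\chi_{j,l-1}}{D_{l-1}}\Big)\\
=\|g_{j+1}\|^2(\chi_{j+1,l}-\chi_{j,l})-\|g_j\|^2(\chi_{j,l}-\chi_{j-1,l}).
\end{multline*}
Set $\tilde\chi_{j,l}=\chi_{j,l}/(a_{j+1}\cdots a_{l-1})$, and divide the last relation by $D_ja_{j+1}\cdots a_{l-1}$. A product of at most $2m$ factors $a_i^{\pm1}$ is $\Os(1)$. So for $l-j<2m$ we get
\[
\tilde\chi_{j,l+1}-\tilde\chi_{j-1,l}=\rho_1\tilde\chi_{j,l}+\rho_2\tilde\chi_{j,l-1}+\rho_3\tilde\chi_{j+1,l}+\Os(u+\omega_{k-1}),
\]
where $\rho_1,\rho_2,\rho_3$ depend on $j,l$ and are moderate by \eqref{eq:basic}.

Let $U_d$ be the largest $|\tilde\chi_{j,l}|$ with $1\le l-j\le d$ and $l\le k$. Along a diagonal $l-j=d$, the left side telescopes. The sum has at most $N$ terms and starts from $\tilde\chi_{-1,d}=0$. Therefore
\[
U_{d+1}\le N^{C'}U_d+\Os(u+\omega_{k-1})\qquad(2\le d<2m).
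\]
Since $U_2=\Os(u)$ by \eqref{eq:window}, the claim \eqref{eq:double} follows.

\medskip\noindent
\textit{Step 4: the feedback is quadratic.} Let $j\in I_k$. Multiplying \eqref{eq:long} at index $j$ by $g_k$ gives
\[
g_j^Tg_k=\|g_j\|^2\chi_{j,k}-\sum_{i\in I_j}(y_i^Tg_j)\chi_{i,k}+\Os(u).
\]
Both $\chi_{j,k}$ and $\chi_{j-1,k}$ are $\Os(u)$ by \eqref{eq:window}. For $i\le j-2$ we have $|y_i^Tg_j|\le2\omega_{k-1}$, and \eqref{eq:double} applies because $k-i\le2m$. As $\omega_{k-1}\le1$, there is $\Omega=N^{C'm}\tau^{-C'}$, independent of $k$, such that
\[
\omega_k\le\max\{\omega_{k-1},\ \Omega(u+\omega_{k-1}^2)\}.
\]
We may assume $4\Omega^2u\le1$. Induction then gives $\omega_k\le2\Omega u$ for all $k\le N$, so
\begin{equation}\label{eq:cg}
\pi_k=\pi_{k-1}+g_k/\|g_k\|^2+\Os(u).
\end{equation}

\medskip\noindent
\textit{Step 5: the rate.} From \eqref{eq:window} and \eqref{eq:cg},
\begin{equation}\label{eq:pi}
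\|\pi_k\|^2=\|\pi_{k-1}\|^2+\|g_k\|^{-2}+\Os(u),\qquad E_k-E_{k+1}=D_k+\Os(u).
\end{equation}
Let $W_k=(x_{k+1}-x^*)^T\pi_k-E_{k+1}\|\pi_k\|^2$, so that $W_{-1}=0$. Using $x_{k+1}=x_k-D_k\pi_k$, and then $(x_k-x^*)^Tg_k=E_k$, we find
\[
W_k=(x_k-x^*)^T\pi_k-E_k\|\pi_k\|^2+\Os(u)=W_{k-1}+\Os(u).
\]
Hence $|W_k|\le1$. Since $\|x_{k+1}-x^*\|^2\le\kappa E_{k+1}$, the number $Y=\sqrt{E_{k+1}}\,\|\pi_k\|$ satisfies $Y^2\le1+\sqrt\kappa\,Y$. Therefore
\begin{equation}\label{eq:hardy}
E_{k+1}\|\pi_k\|^2\le4\kappa .
\end{equation}
Next, $D_j\ge\|y_j\|^2\ge\|g_j\|^2+\tau/\kappa-2\omega_N$, so $E_j-E_{j+1}\ge\|g_j\|^2$. Let $\ell=\lceil4\sqrt\kappa\rceil$ and $k+\ell\le N$. By \eqref{eq:pi} and the Cauchy-Schwarz inequality,
\[
\|\pi_{k+\ell-1}\|^2\ge\frac12\sum_{j=k}^{k+\ell-1}\|g_j\|^{-2}\ge\frac{\ell^2}{2\sum_{j=k}^{k+\ell-1}\|g_j\|^2}\ge\frac{\ell^2}{2E_k}.
\]
With \eqref{eq:hardy}, this gives $E_{k+\ell}\le8\kappa E_k/\ell^2\le E_k/2$. Thus $E_N\le\tau$, a contradiction.
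\end{proof}

\noindent
\textbf{Remark} The recurrence in Step 3 is an analogue of the one governing loss of orthogonality in the Lanczos process [\cite{Pai80}; \cite{Sim84}]. The identities in Step 5 are perturbed forms of identities of \cite{HS52}. The idea that such local identities survive rounding is developed by \cite{ST02}.

\section{Lower Bound on the Required Precision}

We now show that the exponential dependence on $m$ in Theorem \ref{thm:upper} cannot be removed. After an inexact step, L-BFGS adds a correction along that step to each of the next $m$ directions. The correction is designed for a unit step length. If the OS factor is much too small, the line search returns a long step, which overshoots and magnifies the error. We use the magnified errors to steer the method onto a slow orbit and to keep it there.

Fix $m\ge2$ and $n=m+2$. Constants in this section may depend on $m$.

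\subsection{Amplification of a Step-Length Error}

\begin{definition}[Frames and Cycles]
A \textbf{frame} is a $*$-orthogonal basis $Z=(z_0,\dots,z_m,g)$ of $\mathbb R^{m+2}$. The algorithm is \textbf{in the frame} $Z$ if its gradient is $g$ and its stored vectors $y$, oldest first, are nonzero multiples of $z_1,\dots,z_m$. A \textbf{cycle} is one iteration with relative step-length error $\eta$, followed by $m$ exact iterations.
\end{definition}

\noindent
For any basis $Z=(z_0,\dots,z_m,g)$, define
\begin{equation}\label{eq:sweep}
h_0=g,\qquad J_j=-\frac{\|h_j\|^2}{z_j^Th_j},\qquad h_{j+1}=h_j+J_jz_j\qquad(0\le j\le m).
\end{equation}
We call $Z$ \textit{regular} if no denominator vanishes. Regular bases form an open set, on which all $h_j$ and $J_j$ are nonzero. For regular $Z$ and $t\in\mathbb R$, let
\[
S_t(Z)=(z_0,\dots,z_{m-1},\ z_m+tz_0,\ h_{m+1}+tJ_mz_0).
\]
This map does not involve $A$. For small $\delta>0$, define the weights
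\[
d_0=\delta,\qquad d_j=\begin{cases}1,&m-j\text{ even},\\ \delta^2,&m-j\text{ odd},\end{cases}\qquad(1\le j\le m).
\]

\begin{lemma}[Amplification Lemma]\label{lem:amp}
Let $\mathcal K$ be a compact set of regular bases, and let $\bar t>0$. There are $C,\delta_0>0$, independent of $A$, such that the following holds for $0<\delta,\Delta^{-1}\le\delta_0$. Suppose that the algorithm is in a frame $Z\in\mathcal K$ with
\begin{equation}\label{eq:weights}
\|z_j\|_*^2/d_j\in[\tfrac12,2]\quad(0\le j\le m),\qquad\|g\|_*^2/\Delta\in[\tfrac12,2].
\end{equation}
Let $|t|\le\bar t$ and $\nu=\delta|t|+\Delta^{-1}$. Then some cycle with $|\eta|\le C\delta^m$ decreases $E$ by at most $C$ and ends in a frame $Z^+$ satisfying
\[
\|Z^+-S_t(Z)\|\le C\nu,\qquad\Big|\frac{\|z_j^+\|_*^2}{\|z_j\|_*^2}-1\Big|\le C\nu\quad(0\le j\le m).
\]
\end{lemma}

\begin{proof}
Number the iterations of the cycle $0,\dots,m$, and put $v_k=-AH_kg_k/(g_k^TH_kg_k)$. Then $\ip{v_k}{g_k}=-1$. An exact iteration has $D_k=\|v_k\|_*^{-2}$ and $y_k=D_kv_k$.

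\medskip\noindent
\textit{Step 1: exact identities.} At iteration $0$, the gradient is $*$-orthogonal to all stored vectors. So \eqref{eq:bil} gives
\begin{equation}\label{eq:v0}
v_0=\frac{z_0}{J_0\|z_0\|_*^2}-\frac g{E_0},\qquad y_0=(1+\eta)\frac{v_0}{\|v_0\|_*^2}.
\end{equation}
For $k\ge1$, define
\[
\theta_k=\frac{\ip{g_k}{y_0}}{D_0},\qquad\hat g_k=g_k-\theta_ky_0,\qquad\phi_k=\frac{\ip{v_k}{y_0}}{D_0},\qquad\Gamma_k=\|\hat g_k\|^2+\frac{\theta_k^2D_0}{\gamma_k}.
\]
Then $\theta_1=\eta/(1+\eta)$ and $\theta_{k+1}=\theta_k+\phi_kD_k$.

At iteration $k\in\{1,\dots,m\}$, the memory holds $z_{k+1},\dots,z_m,y_0,\dots,y_{k-1}$, up to scalar multiples. We show inductively that $y_1,\dots,y_{k-1},z_k,\dots,z_m,g_k$ are mutually $*$-orthogonal. This holds for $k=1$ by \eqref{eq:v0}, which also shows that $y_0$ is $*$-orthogonal to $z_1,\dots,z_m$. If it holds at $k$, repeated use of \eqref{eq:bil} gives, for every $w$,
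\begin{equation}\label{eq:form}
w^TH_kg_k=\gamma_k(w'')^T\hat g_k+\theta_k\ip{w'}{y_0}.
\end{equation}
Here $w'$ is $w$ with its $*$-components along $y_1,\dots,y_{k-1}$ removed, and $w''$ is $w'$ with its $*$-components along $y_0,z_{k+1},\dots,z_m$ removed. Hence $v_k$ is $*$-orthogonal to $y_1,\dots,y_{k-1},z_{k+1},\dots,z_m$. Together with the exact line search, this completes the induction.

Taking $w=g_k$ and $w=z_k$ in \eqref{eq:form} gives $g_k^TH_kg_k=\gamma_k\Gamma_k$ and $\ip{v_k}{z_k}=-z_k^T\hat g_k/\Gamma_k$. In what follows, sums run over $1\le j<k$. For $w=y_0$ we have $w'=y_0-D_0\sum\phi_jy_j$ and $w''=-D_0\sum\phi_j(\hat g_{j+1}-\hat g_j)$. Therefore
\begin{equation}\label{eq:phi}
\Gamma_k\phi_k=\sum\phi_j(\hat g_{j+1}-\hat g_j)^T\hat g_k-\frac{\theta_k}{\gamma_k}\Big(1-D_0\sum\phi_j^2D_j\Big).
\end{equation}
For $1\le k\le m+1$, the part of $y_0$ that is $*$-orthogonal to $y_1,\dots,y_{k-1},g_k$ is
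\begin{equation}\label{eq:w}
w_k=y_0-D_0\sum\phi_jy_j-\frac{\theta_kD_0}{E_k}g_k,\qquad\frac{\|w_k\|_*^2}{D_0}=1-D_0\sum\phi_j^2D_j-\frac{\theta_k^2D_0}{E_k}.
\end{equation}
Step 2 will show that $w_k,g_k\neq0$. Thus $w_k$ completes the $m+1$ mutually $*$-orthogonal vectors above to a basis. Expanding $v_k$ in this basis gives
\begin{equation}\label{eq:v}
v_k=-\frac{z_k^T\hat g_k}{\Gamma_k\|z_k\|_*^2}z_k+\frac{D_0(\phi_k+\theta_k/E_k)}{\|w_k\|_*^2}w_k-\frac{g_k}{E_k}.
\end{equation}

\medskip\noindent
\textit{Step 2: estimates.} Write $\eta=\sigma\delta^m$ with $|\sigma|\le\bar\sigma$, and put $\nu'=\delta|\sigma|+\Delta^{-1}$. Constants in $O(\cdot)$ may depend on $\mathcal K$ and $\bar\sigma$, and $\delta_0$ is chosen after them. We write $U\asymp V$ if $U=\pm\rho V$, where the sign does not depend on $\sigma$ and $\rho$ lies between positive constants that depend only on $\mathcal K$.

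By \eqref{eq:v0}, we have $y_0=J_0z_0+O(\nu')$, $D_0=J_0^2\|z_0\|_*^2(1+O(\nu'))$ and $\theta_1\asymp\sigma\delta^m$. We claim that, for $1\le k\le m$,
\begin{gather}
y_k=J_kz_k+\phi_kD_ky_0+O(\nu'),\qquad D_k=J_k^2\|z_k\|_*^2(1+O(\nu')),\label{eq:indA}\\
\phi_k=O(|\sigma|\delta^{m-k}),\qquad
\theta_{k+1}\asymp\begin{cases}\sigma\delta^{m-k},&d_k=1,\\ \sigma\delta^{m-k+1},&d_k=\delta^2.\end{cases}\label{eq:indB}
\end{gather}
Assume this for all smaller indices. Then
\[
\hat g_k=h_k+O(\nu'),\qquad E_k\ge\Delta/4,\qquad\gamma_k\asymp d_{k-1},\qquad\theta_k=O(|\sigma|\delta^{m-k+1}).
\]
There are two cases.
\begin{itemize}
\item If $d_k=1$, then $\theta_k/\gamma_k\asymp\sigma\delta^{m-k}$. Indeed, this quotient has order $\sigma\delta^m/\delta$ for $k=1$, and $\sigma\delta^{m-k+2}/\delta^2$ for $k\ge2$.
\item If $d_k=\delta^2$, then $\theta_k\asymp\sigma\delta^{m-k+1}$ and $d_{k-1}\ge\delta$. So $\theta_k/\gamma_k=O(|\sigma|\delta^{m-k})$.
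\end{itemize}
In both cases $\Gamma_k=\|h_k\|^2+O(\nu')$, and \eqref{eq:phi} gives
\[
\phi_k=-\frac{\theta_k}{\gamma_k\|h_k\|^2}\big(1+O(\nu')\big)+O(|\sigma|\delta^{m-k+1}).
\]
Since $D_0=O(\delta)$, equation \eqref{eq:w} gives
\begin{equation}\label{eq:west}
w_k=y_0+O(\nu'),\qquad\|w_k\|_*^2=D_0(1+O(\nu')).
\end{equation}
The three terms of \eqref{eq:v} thus have squared $*$-norms $(1+O(\nu'))/(J_k^2\|z_k\|_*^2)$, $O(\nu')$ and $O(\nu')$. As $\|z_k\|_*^2\le2$, this proves the formula for $D_k$. The formula for $y_k=D_kv_k$ then follows from \eqref{eq:v}.

Finally, if $d_k=1$, then $\phi_kD_k\asymp\sigma\delta^{m-k}$, which dominates $\theta_k$. If $d_k=\delta^2$, then $\phi_kD_k=O(|\sigma|\delta^{m-k+2})$, which is dominated by $\theta_k$. This proves \eqref{eq:indB}.

\medskip\noindent
\textit{Step 3: the new frame.} The estimates \eqref{eq:west} also hold for $k=m+1$, because $D_0\phi_m=O(\nu')$. The cycle ends in the frame
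\[
Z^+=(w_{m+1}/J_0,\ y_1/J_1,\dots,y_m/J_m,\ g_{m+1}).
\]
Since $\phi_k=O(\nu')$ for $k<m$, \eqref{eq:indA} gives
\[
Z^+=S_{t(\sigma)}(Z)+O(\nu'),\qquad t(\sigma)=\phi_mD_mJ_0/J_m .
\]
Each $\|z_j\|_*^2$ changes by a factor $1+O(\nu')$, and $E$ decreases by $O(1)$.

The function $t(\sigma)$ is continuous, and $t(\sigma)\asymp\sigma$ because $d_m=1$. The constants in $\asymp$ do not depend on $\bar\sigma$. We may therefore fix $\bar\sigma$ so large that $t(\sigma)$ takes every value in $[-\bar t,\bar t]$. For the resulting $\sigma$ we have $|\sigma|=O(|t|)$, and hence $\nu'=O(\nu)$.
\end{proof}

\subsection{A Slow Orbit}

Lemma \ref{lem:amp} lets us choose $t$ freely in each cycle. We now give a rule for $t$ under which the maps $S_t$ have a bounded attracting orbit.

Let $P=(\hat z_0,\dots,\hat z_m,c)$ be a basis with $c^T\hat z_j=0$ for all $j$. For $X=(\xi,\lambda)\in\mathbb R^{m+1}\times\mathbb R$, put
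\[
Z_\pm(P,X)=\Big(\hat z_0,\dots,\hat z_{m-1},\ \hat z_m+\lambda\hat z_0,\ c\pm\sum_{j=0}^m\xi_j\hat z_j\Big).
\]
Changing the sign reverses every $J_j$ in \eqref{eq:sweep}. Hence $S_t(Z_\pm(P,X))=Z_\mp(P,X^+)$, with the same $X^+$ for both signs. Here $\lambda^+=\lambda+t$. The coordinate $\xi_0^+$ is affine in $t$ with nonzero slope, and the other $\xi_j^+$ do not depend on $t$.

Given $\beta>0$, let $t(P,X)$ be the unique $t$ for which
\begin{equation}\label{eq:rule}
\xi_0^+-\xi_1^+=-\beta/2,
\end{equation}
and let $\Phi(P,X)$ be the resulting $X^+$. Both functions are smooth wherever $Z_+(P,X)$ is regular.

Choose orthogonal vectors $r_0,\dots,r_{m+1}$ with $\|r_0\|^2=\|r_{m+1}\|^2=1$ and $\|r_j\|^2=1/\beta$ for $1\le j\le m$. Let $\bar P=(\bar z_0,\dots,\bar z_m,\bar c)$, where
\[
\bar z_j=r_{j+1}-r_j,\qquad\bar c=G\sum_{j=0}^{m+1}\frac{r_j}{\|r_j\|^2},\qquad G=\frac1{2+m\beta}=\|\bar c\|^2 .
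\]
Then $\bar c^T\bar z_j=0$, and $r_0-\bar c$ lies in the span of the $\bar z_j$. Define $\bar X_0$ by $Z_+(\bar P,\bar X_0)=(\bar z_0,\dots,\bar z_m,r_0)$.

\begin{lemma}[Attracting Orbit]\label{lem:orbit}
For all sufficiently small $\beta>0$, the iterates $\bar X_{i+1}=\Phi(\bar P,\bar X_i)$ are defined and converge to a fixed point $X^*$. The bases $Z_+(\bar P,\bar X_i)$ and $Z_+(\bar P,X^*)$ are regular, and $\partial_X\Phi(\bar P,X^*)$ has spectral radius less than one.
\end{lemma}

\begin{proof}
Use the coordinates $\xi_0$, $\psi_j=(\xi_{j-1}-\xi_j)/\beta$ for $1\le j\le m$, and $\Lambda=\lambda/\beta$. Then $\xi_m=\xi_0-\beta\sum\psi_j$, and
\[
g-\bar c=-\xi_0r_0+\beta\sum_{j=1}^m\psi_jr_j+\xi_mr_{m+1},\qquad
J_0=-\frac{G+\xi_0^2+\xi_m^2+\beta\sum\psi_j^2}{\xi_0+\psi_1}.
\]
For $1\le j\le m$, put $a_j=J_{j-1}+\beta\psi_j$ and $\tilde\psi_j=(a_j-J_j)/\beta$. Then
\[
h_j-\bar c=-(\xi_0+J_0)r_0+\beta\sum_{1\le i<j}\tilde\psi_ir_i+a_jr_j+\beta\sum_{j<i\le m}\psi_ir_i+\xi_mr_{m+1}.
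\]
Hence $\|h_j\|^2=a_j^2/\beta+R_j$ and $z_j^Th_j=\psi_{j+1}-a_j/\beta$, where
\begin{align*}
R_j&=G+(\xi_0+J_0)^2+\xi_m^2+\beta\sum_{1\le i<j}\tilde\psi_i^2+\beta\sum_{j<i\le m}\psi_i^2,\\
\psi_{m+1}&=\xi_m+\beta\Lambda(\tilde\psi_1+\xi_0+J_0).
\end{align*}
The formula for $\psi_{m+1}$ uses $m\ge2$. It follows that
\[
J_j=\frac{a_j^2+\beta R_j}{a_j-\beta\psi_{j+1}},\qquad\tilde\psi_j=-\frac{a_j\psi_{j+1}+R_j}{a_j-\beta\psi_{j+1}}.
\]
Rule \eqref{eq:rule} says that $\psi_1^+=-\tilde\psi_1-\Lambda^+J_m$ equals $-\frac12$. So $\Phi(\bar P,\cdot)$ is given by $\psi_1^+=-\frac12$ and
\[
\Lambda^+=\frac{1/2-\tilde\psi_1}{J_m},\qquad\xi_0^+=-\xi_0-J_0-\beta\Lambda^+J_m,\qquad\psi_j^+=-\tilde\psi_j\quad(2\le j\le m).
\]

These formulas extend smoothly to $\beta=0$ wherever $\xi_0+\psi_1\ne0$. At $\beta=0$ we have $\psi_{m+1}=\xi_0$, and
\[
a_j=J_j=J:=-\frac{1/2+2\xi_0^2}{\xi_0+\psi_1},\qquad R_j=R:=\tfrac12+\xi_0^2+(\xi_0+J)^2 .
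\]
The limiting map is
\[
\psi_1^+=-\tfrac12,\qquad\xi_0^+=-\xi_0-J,\qquad\psi_j^+=\psi_{j+1}+\frac RJ\ \ (2\le j\le m),\qquad\Lambda^+=\frac{1/2+\psi_2+R/J}J .
\]

The point $\bar X_0$ has $\xi_0=G-1$, $\psi_j=-G$ and $\Lambda=0$. At $\beta=0$ this gives $\xi_0=\psi_j=-\frac12$. Along its orbit under the limiting map, $\xi_0=\psi_1=-\frac12$ and $J=R=1$. After $m$ steps the orbit reaches the fixed point with $\psi_j=m-j+\frac12$ for $2\le j\le m$, and $\Lambda=m$.

In the order $\psi_1,\xi_0,\psi_m,\dots,\psi_2,\Lambda$, the Jacobian of the limiting map is triangular. Its only possibly nonzero diagonal entry is $-1-\partial J/\partial\xi_0$, which vanishes at $\xi_0=\psi_1=-\frac12$. So the Jacobian at the fixed point is nilpotent.

In a suitable norm, the limiting map therefore has derivative of norm at most $\frac12$ on a ball around the fixed point. For small $\beta>0$, the map is still a contraction of this ball into itself, and $\bar X_m$ lies in the ball. If the ball is small, then $\xi_0+\psi_1$ is close to $-1$ and $a_j-\beta\psi_{j+1}$ is close to $1$, both on the ball and at $\bar X_0,\dots,\bar X_m$. This gives regularity.
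\end{proof}

\subsection{Loss of the Conjugate Gradient Rate}

\begin{theorem}[Slow Convergence under Small Step-Length Errors]\label{thm:lower}
For every $m\ge2$ there is $c_m>0$ with the following property. For all $\kappa\ge1$ and $u\in(0,\frac12]$, there are a strictly convex quadratic on $\mathbb R^{m+2}$ with condition number at most $\kappa$, and a run of Algorithm 1 from $x_0=0$ with step-length errors at most $u$, such that
\[
E_k>E_0/2\qquad\text{for all }k\le c_m\,\kappa\,u^{2/m}.
\]
The run is the same for every envelope containing the spectrum of $A$. Its line search is exact unless $m+1$ divides $k$.
\end{theorem}

\begin{proof}
\textit{Step 1: constants.} Fix $\beta$ as in Lemma \ref{lem:orbit}, and choose a norm in which $\|\partial_X\Phi(\bar P,X^*)\|<1$. By continuity and the implicit function theorem, there are $q<1$ and a closed ball $\mathcal B$ of radius $\rho$ about $X^*$ with the following property. For $P$ near $\bar P$, the map $\Phi(P,\cdot)$ is $q$-Lipschitz on $\mathcal B$, and it has a fixed point $X^*(P)$ within $\rho/4$ of $X^*$ that is Lipschitz in $P$.

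Since $\lambda^+=\lambda+t$, the value of $t$ is zero at every fixed point. Hence
\begin{equation}\label{eq:tsmall}
|t(P,X)|\le C\|X-X^*(P)\|\qquad(X\in\mathcal B).
\end{equation}
Choose $i_0$ with $\|\bar X_{i_0}-X^*\|\le\rho/4$. Let $\mathcal U$ be a compact neighborhood of $\{\bar P\}\times(\mathcal B\cup\{\bar X_0,\dots,\bar X_{i_0}\})$ on which the bases $Z_\pm$ are regular. We apply Lemma \ref{lem:amp} with $\mathcal K=Z_+(\mathcal U)\cup Z_-(\mathcal U)$ and $\bar t=1+\max_{\mathcal U}|t|$. None of these choices depends on $\delta$ or $\Delta$.

\medskip\noindent
\textit{Step 2: the quadratic.} For small $\delta$ and large $\Delta$, let
\[
A=\sum_{j=0}^m\frac{\bar z_j\bar z_j^T}{d_j}+\frac{r_{m+1}r_{m+1}^T}\Delta,\qquad b=-r_0 .
\]
Then $g_0=r_0$, and $\kappa(A)\le C_0\Delta/\delta^2$ with $C_0$ depending only on $m$. The vectors $\bar z_0,\dots,\bar z_m,r_{m+1}$ are $*$-orthogonal, with squared $*$-norms $d_0,\dots,d_m,\Delta$.

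Since $r_j=r_{m+1}-\sum_{i\ge j}\bar z_i$, the vector
\[
z_j=\bar z_j+d_jr_j/\|r_j\|_*^2\in\operatorname{span}(r_j,r_{j+1})
\]
is $*$-orthogonal to $r_0,\dots,r_j$. Thus $(z_0,\dots,z_m,r_0)$ is a frame within $O(\Delta^{-1})$ of $Z_+(\bar P,\bar X_0)$. Its ratios in \eqref{eq:weights} are $1+O(\Delta^{-1})$.

The algorithm starts with empty memory. We claim that preloading the pairs $(A^{-1}z_j,z_j)$, $1\le j\le m$, does not change the run. Let $V_k=\operatorname{span}(r_0,\dots,r_k)$, so that $AV_k\subseteq V_{k+1}$. Suppose that $k<m$ and $s_i\in V_i$ for all $i<k$. Then the vector that reaches the preloaded pairs in \eqref{eq:twoloop} lies in $V_k$. The preloaded vectors still stored are $z_{k+1},\dots,z_m$, and these are orthogonal to $V_k$ in both inner products. So their coefficients vanish in both loops, and $s_k\in V_k$. We may therefore regard the algorithm as starting in this frame.

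\medskip\noindent
\textit{Step 3: the run.} Suppose that cycle $i$ starts in the frame $Z_\pm(P_i,X_i)$, with sign $(-1)^i$. We apply Lemma \ref{lem:amp} with $t_i=t(P_i,X_i)$, and set $\lambda_{i+1}=\lambda_i+t_i$, starting from $\lambda_0=0$. Once $\lambda$ and the sign are given, a basis determines $P$ and $\xi$ uniquely and smoothly. Hence, as long as $(P_i,X_i)\in\mathcal U$ and \eqref{eq:weights} holds,
\[
P_{i+1}=P_i+O(\nu_i),\qquad X_{i+1}=\Phi(P_i,X_i)+O(\nu_i),\qquad\nu_i=\delta|t_i|+\Delta^{-1}.
\]
For $i\le i_0$, this gives $(P_i,X_i)=(\bar P,\bar X_i)+O(\delta+\Delta^{-1})$.

For $i\ge i_0$, put $\varrho_i=\|X_i-X^*(P_i)\|$. If $\delta$ and $\Delta^{-1}$ are small, then $\varrho_{i_0}\le\rho/3$. While $X_i\in\mathcal B$ and $P_i$ is near $\bar P$, inequality \eqref{eq:tsmall} yields
\[
\varrho_{i+1}\le(q+C\delta)\varrho_i+C/\Delta .
\]
Take $\delta$ so small that $q+C\delta\le q':=(1+q)/2$. Then
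\begin{equation}\label{eq:drift}
\varrho_i\le(q')^{i-i_0}\frac\rho3+\frac C\Delta,\qquad\sum_{j\le i}\nu_j\le C\Big(\delta+\frac{i+1}\Delta\Big).
\end{equation}
Up to a constant, the sum bounds the total change in $P$ and in each $\log\|z_j\|_*^2$. Also, $E$ decreases by at most $C(i+1)$ during cycles $0,\dots,i$.

Choose $c'>0$ small, and then $\delta_1>0$ small. For $\delta,\Delta^{-1}\le\delta_1$ and $i\le c'\Delta$, these bounds keep $P_i$ near $\bar P$, keep $X_i$ in $\mathcal B$ for $i\ge i_0$, preserve \eqref{eq:weights}, and keep $E>E_0/2$. By induction, all cycles $i\le c'\Delta$ can be carried out. Thus $E_k>E_0/2$ for all $k\le c'\Delta$, and every error satisfies $|\eta_k|\le C\delta^m$.

\medskip\noindent
\textit{Step 4: parameters.} Put $\delta=(u/C_1)^{1/m}$, with $C_1$ so large that $\delta\le\delta_1$ and $C\delta^m\le u$. Put $\Delta=\kappa\delta^2/C_0$, which is a constant multiple of $\kappa u^{2/m}$. If $\Delta\ge1/\delta_1$, the theorem follows from Step 3. Otherwise $\kappa u^{2/m}$ is bounded in terms of $m$. For small $c_m$ the claim then concerns only $k=0$, and it holds with $A=I$ and any $b\ne0$.
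\end{proof}

\noindent
\textbf{Remark} The constant scaling $\gamma_k=1/\lambda_{\max}(A)$ does not remove the instability. For this scaling, take $d_0=\delta$ and $d_1=\dots=d_m=1$. Then $\gamma_k\asymp\delta$, so $\theta_k/\gamma_k\asymp\sigma\delta^{m-k}$ at every iteration in the proof of Lemma \ref{lem:amp}. Moreover, $\kappa(A)\le C_0\Delta/\delta$. The rest of the proof is unchanged, and it gives the larger bound $c_m\kappa u^{1/m}$.

\section{The Precision Threshold}

Let $T(m,\kappa,u)$ be the worst-case number of iterations needed to halve the gap. The worst case is taken over all dimensions, all quadratics as in $\S2$ with condition number at most $\kappa$, and all $u$-accurate runs. Define the \textit{precision exponent}
\[
p^*(m)=\inf\big\{p>0:\ T(m,\kappa,\kappa^{-p})=O(\sqrt\kappa)\text{ as }\kappa\to\infty\big\}.
\]

\begin{corollary}[Precision Exponent of L-BFGS]
There is an absolute constant $C$ such that
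\[
m/4\le p^*(m)\le Cm\qquad\text{for every }m\ge2 .
\]
The same bounds hold if $T$ is defined using only runs with step-length errors at most $u$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:upper} with $\tau=\frac12$, noting that $N\le\kappa$ for large $\kappa$. For the lower bound, Theorem \ref{thm:lower} gives $T(m,\kappa,\kappa^{-p})\ge c_m\kappa^{1-2p/m}$ for large $\kappa$. This is not $O(\sqrt\kappa)$ when $p<m/4$.
\end{proof}

\noindent
We next consider rounding errors. In the \textit{standard model}, each arithmetic operation has an arbitrary relative error of size at most $u_0$, with no overflow or underflow [\cite{Hig02}]. The number of bits is $\log_2(1/u_0)$.

Consider the direct implementation of Algorithm 1 from $x_0=0$. It evaluates $g_k=Ax_k-b$ at each iteration, forms $s_k$ and $y_k$ by subtraction, and computes $p_k$ by \eqref{eq:twoloop}. We take $\epsilon\le\mu/2$ and $M\ge2L$, to allow for rounding in the envelope test.

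\begin{corollary}[Number of Bits]
For this implementation in the standard model, the following hold.
\begin{enumerate}
\item There is an absolute constant $C$ such that $C(m\log N+\log(n/\tau))$ bits guarantee $E_k\le\tau E_0$ for some $k\le N$, with $\tau$ and $N$ as in Theorem \ref{thm:upper}.
\item Let $m\ge2$ and $K>0$. To guarantee halving within $K\sqrt\kappa$ iterations on all quadratics on $\mathbb R^{m+2}$ with condition number at most $\kappa$, at least $\frac m4\log_2\kappa-O_{m,K}(1)$ bits are necessary.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, let $g_k,s_k,y_k,H_k,p_k,\alpha_k$ be the exact quantities determined by the computed iterates. Put $e_k=x_{k+1}-x_k-\alpha_kp_k$. Rescale so that $L=E_0=1$. Neither this rescaling nor the length of $p_0$ affects relative rounding errors. Let $Q=nmN/\tau$, and let $C'$ denote absolute constants.

Suppose inductively that $E_0,\dots,E_k>\tau$ and that $e_0,\dots,e_{k-1}$ obey the bound of Theorem \ref{thm:upper}. Then \eqref{eq:basic} holds so far, and $\|b\|,\|x_j\|\le Q^{C'}$. The norms of the gradients and stored vectors lie in $[Q^{-C'},Q^{C'}]$, as do $D_j$, $\gamma_k$ and $p_k^TAp_k$. The computed $g_j,s_j,y_j,D_j,\gamma_k$ therefore have relative errors at most $Q^{C'}u_0$. In particular, no pair is rejected.

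Each computed stage of \eqref{eq:twoloop} equals the exact stage applied to its computed inputs, plus an error. This error is at most $Q^{C'}u_0$ times one plus the norm of those inputs. The exact stages of the first loop are nonexpansive in $\|\cdot\|_*$. Those of the second loop are nonexpansive in $\|\cdot\|_A$ as functions of $q_{i-1}'$, and errors in $\zeta_i$ enter additively.

Summing over the at most $2m$ stages shows that the computed direction has error at most $Q^{C'}u_0$. The same follows for the step length and for $e_k$. For large $C$, this is below the bound of Theorem \ref{thm:upper}, which closes the induction and proves the claim.

For the second claim, we may assume $u_0\le\frac12$. The run of Theorem \ref{thm:lower} with $u=u_0$ is admissible in the standard model: the division defining $\alpha_k$ has relative error $\eta_k$, and all other operations are exact. Hence the guarantee requires $c_m\kappa u_0^{2/m}\le K\sqrt\kappa$.
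\end{proof}

\section{Discussion}

On a quadratic in exact arithmetic, the memory depth has no effect on L-BFGS with exact line searches. With errors, it determines the order of the worst-case precision that the method needs. For each fixed depth, logarithmically many bits preserve the CG rate. At a fixed step-length accuracy $\kappa^{-p}$, however, the lower bound $c_m\kappa^{1-2p/m}$ has an exponent that tends to one as $m$ grows. By the remark in $\S2$, one is the largest possible exponent, and it is that of steepest descent.

These results also show a limit of what a bound on $\kappa(H_k)$ can achieve. In our slow runs every pair passes the envelope test, every search direction is computed exactly, and $\kappa(H_k)\le\kappa^2$ for all $m$. The instability arises across iterations, because a single error can be magnified repeatedly while its pair remains in memory.

Our lower bound uses errors chosen by feedback. It shows that no analysis based only on the standard model or on the strong Wolfe conditions can avoid the factor $m$. It does not show that round-to-nearest arithmetic produces such errors, and it does not conflict with the favorable experiments of \cite{BCDMO26}. The constant $c_m$ comes from a compactness argument, so the bound is informative for fixed $m$ and large $\kappa$. It remains open whether $p^*(m)/m$ has a limit, and whether independent random errors have a threshold of the same order. It would also be useful to find a safeguard that keeps the practical benefits of a long memory while making the precision exponent independent of $m$.

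\end{document}
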